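# An Additive Law for Adaptive Weight Precision in Smooth Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Energy-aware federated learning lowers the number of bits in the weights at which devices compute gradients. Existing designs choose this number by optimizing a convergence bound for one algorithm and one quantizer. We characterize which precision schedules can reach a target accuracy at all, for smooth convex losses in sufficiently high dimension. Each bit-width has an explicit worth, and the worths of successive steps add up. A total worth above a constant is sufficient, with one extra logarithmic factor in the strongly convex case. A constant total worth is also necessary, up to a shift of $\log_2\Lambda+O(1)$ bits per weight, where $\Lambda$ is the number of widths in use, capped at the logarithm of the effective condition number. The necessary condition holds for every bounded number format fixed before the losses, including floating-point, block-scaled, sparse and vector-quantized formats. It allows randomized algorithms that choose widths adaptively, query many devices in parallel and communicate freely. Hence mixing precisions saves at most logarithmic factors of worst-case energy per device, for any nondecreasing cost that grows by a bounded factor per bit. Without strong convexity, training at the optimal speed needs, to leading order, one and a half times the bits that suffice to store the trained model.

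**INDEX TERMS** Energy efficiency, federated learning, lower bounds, mixed precision, quantization.

## I. INTRODUCTION

The energy that a device spends on a gradient grows with the bit-width of its weights. Marnissi, El Hammouti and Bergou [1], building on [2], therefore formulate federated learning (FL) as an energy minimization over compression levels, subject to an accuracy constraint. They cannot evaluate that constraint, so they replace it with a convergence bound for one algorithm.

This leaves open what the constraint really is. Another optimizer or number format might need far fewer bits. A few precise gradients might correct many cheap ones, or many devices might average the rounding errors away. We address these possibilities together.

### A. LOW-PRECISION COMPUTATION

Precision schedules are used in practice, for example in cyclic precision training [3] and dynamic bit allocation [4]. The effect of rounding on stochastic gradient descent is analyzed in [5], [6]. These results concern specified update rules and formats.

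The closest theory is that of inexact oracles. Devolder, Glineur and Nesterov [7] observed that a gradient at a shifted point is an inexact oracle, and that acceleration accumulates its errors. Intermediate gradient methods trade speed against this accumulation [8], [9]. Van Dessel and Glineur [10] optimize inexactness schedules for given worst-case guarantees. Paing and Jacot [11] study optimization in which gradient accuracy has a price.

The lower bound in [7] passes off a nonsmooth function as an inexact smooth one. It does not apply to quantized weights. Here the loss is truly smooth, the answers are exact, and the algorithm chooses the rounded point itself.

### B. LOWER BOUNDS UNDER BIT CONSTRAINTS

Lower bounds are known when the oracle's *answer* has few bits [12], [13], [14]. We restrict the *query*. For this restriction, the only algorithm-independent bounds we know of are the full-precision bound [15], [16] and the accuracy floor caused by limited resolution. Neither distinguishes one schedule above the floor from another of the same length.

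### C. CONTRIBUTION

The following results concern smooth convex losses. The lower bounds assume a bounded format fixed in advance and a polynomially large dimension.

- Our main result, Theorem 2, is a lower bound that assigns a worth to each step and holds along every adaptive schedule, for every such format.
- Theorem 1 nearly matches it for every schedule, using a lattice format and a quantized uplink. Its algorithm is a variant of those in [8], [9].
- We deduce the optimal number of steps at fixed precision, the number of high-precision steps that any fast method needs, and the minimum computation energy, up to the factors stated in Section IV.

Section II gives the model and Section III the algorithm. Section IV states the results, Section V explains the hard instance, and Section VI concludes. The theorems are proved in the Appendix.

*Notations:* Norms are Euclidean. The letters $c,C$ denote positive absolute constants, which we do not optimize.

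## II. SYSTEM MODEL

### A. LEARNING MODEL

A server and $N$ devices minimize $F=\frac1N\sum_i f_i$ on $\mathbb R^d$. The minimum value is $F^*$.

*Assumption 1:* Each $f_i$ is convex and $L$-smooth, with $\|\nabla f_i(0)\|\le LR$. The function $F$ is $\mu$-strongly convex for some $\mu\ge0$ and has a minimizer of norm at most $R$.

For a target accuracy $\epsilon\le LR^2$, put

$$
\chi=\min\Big\{\frac L\mu,\frac{LR^2}{\epsilon}\Big\},\qquad
n_0=\frac12\log_2\frac{LR^2}{\epsilon},\qquad
S=\max\Big\{1,\Big\lceil\log_2\frac{2\mu R^2}{\epsilon}\Big\rceil\Big\}.
$$

We call $\chi$ the effective condition number. Note that $S=1$ whenever $\mu R^2\le\epsilon$.

### B. QUANTIZATION

Weights lie in the ball $\mathcal B$ of radius $DR$ about the origin, where $D\ge2$. A **format** is any sequence of codebooks

$$
\mathcal C_n\subset\mathcal B,\qquad |\mathcal C_n|\le2^{nd},\qquad n=1,2,\ldots
$$

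Full precision is also available, with $\mathcal C_\infty=\mathcal B$. The format may depend on all problem parameters, but it is fixed before the losses.

Thus $n$ is the description length per weight, rounded up. It includes exponents, block scales, sparsity masks and seeds. The decoder can be arbitrary.

Let $\Lambda\ge1$ be the number of nonempty finite-width codebooks, capped at $\log_2\chi$. Let $\rho_n=R2^{-n}$.

### C. COMPUTATION AND TRANSMISSION MODEL

In each **step**, an algorithm requests a batch of evaluations. Each request names a device $i$, a width $n$ and a point $x\in\mathcal C_n$. It returns $f_i(x)$ and $\nabla f_i(x)$ exactly. The width $n_t$ of step $t$ is the largest width in its batch.

Requests may be randomized and may depend on all earlier answers. In the lower bound, memory, other computation and communication are free. A round of federated averaging with $I$ local iterations is $I$ steps, with any uplink quantization or sparsification.

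The output $\bar x$ is any point of $\mathcal B$. An algorithm **succeeds** if $F(\bar x)-F^*\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumption 1.

An evaluation at width $n$ costs energy $e(n)$, with $e(\infty)=\sup_n e(n)$. The hardware model of [1] is

$$
e(n)=B_1n^\beta+B_2n^{\beta+1/2}+B_3,\qquad 1<\beta<2, \tag{1}
$$

with positive constants $B_1,B_2,B_3$.

## III. MIXED-PRECISION FL ALGORITHM

For $n\ge3$, the **lattice format** takes $\mathcal C_n$ to be the points of $(16\rho_n/\sqrt d)\mathbb Z^d$ of norm at most $2R$. Appendix C.1 checks its size. Rounding a point of norm at most $R$ moves it by at most $8\rho_n$. By smoothness, any width $n\ge n_0+3$ therefore suffices to store an $\epsilon$-optimal model.

**Algorithm 1.** Given finite widths $n_1,\ldots,n_T$, skip the steps with $n_t<n_0+6$. Start with $y=z=0$ and $A=0$. At each remaining step, with $n=n_t$:

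1. Set $\bar a=\min\{2^{-12}4^{n-n_0},\sqrt\chi\}$ and $a=\min\{\bar a,\max\{1,\sqrt A\}\}$.
2. Round $x=(1-1/a)y+z/a$ to the nearest $\hat x\in\mathcal C_n$, and broadcast it.
3. Each device rounds the coordinates of $\nabla f_i(\hat x)$ without bias to neighboring multiples of $L\rho_n/\sqrt d$. The server averages the results to obtain $\hat g$.
4. Replace $z$ by the projection of $z-a\hat g/(4L)$ onto the ball of radius $R$. Then set $A\leftarrow A+a$ and $y\leftarrow y+(a/A)(z-y)$.
5. If $A\ge8\chi$, the current run ends. Output $y$ after $S$ runs. Otherwise, begin the next run with $z\leftarrow y$ and $A\leftarrow0$.

## IV. ENERGY OPTIMIZATION OVER ALL ALGORITHMS AND FORMATS

### A. PROBLEM FORMULATION

We want to minimize $\sum_t e(n_t)$ over all formats and all successful algorithms. Define the **worth** of a width by

$$
w(n)=\frac{\min\{4^{\,n-n_0},\sqrt\chi\}}{\chi}. \tag{2}
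$$

Each additional bit multiplies the worth by four, until it saturates near $n_0+\frac14\log_2\chi$ bits. We show that the accuracy constraint is essentially a linear constraint on the total worth.

### B. BOUNDS FOR THE ACCURACY CONSTRAINT

**Theorem 1 (sufficiency).** Under Assumption 1, in any dimension, Algorithm 1 succeeds for every schedule satisfying

$$
\sum_{t:\ n_t\ge n_0+6}w(n_t)\ge CS. \tag{3}
$$

In step $t$, each device evaluates at most one gradient and uploads at most $(n_t+4)d$ bits.

*Proof:* See Appendix C.1. ∎

**Theorem 2 (necessity).** Let $\chi\ge288$, $Q\ge1$ and

$$
d\ge(DLR^2/\epsilon)^C\ln^2(2Q). \tag{4}
$$

Fix any format and any successful algorithm that makes at most $Q$ evaluations in total. There is an instance, with the same loss on all devices, on which

$$
\sum_{t:\ n_t>n_0-9}\frac{\min\{\Lambda^2\,4^{\,n_t-n_0},\sqrt\chi\}}{\chi}\ge c \tag{5}
$$

with probability at least $1/2$.

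*Proof:* See Appendix C.2. ∎

The summand in (5) is $w(n_t+\log_2\Lambda)$. Apart from constants, the two conditions thus differ only by this shift and the factor $S$. The shift is $O(1)$ for a bounded number of widths and never exceeds $\log_2\log_2\chi$.

The batch size does not appear in (5). Within the range allowed by (4), a batch of low-precision gradients is worth no more than one.

### C. CONSEQUENCES FOR PRECISION AND ENERGY

The lower bounds in this subsection assume the hypotheses of Theorem 2.

**Corollary 1 (fixed precision).** Suppose all evaluations use one arbitrary codebook of at most $2^{nd}$ points. If $n\le n_0-9$, no algorithm succeeds. Otherwise, at least

$$
c\big(\sqrt\chi+\chi4^{-(n-n_0)}\big)
$$

steps are needed. For $n\ge n_0+6$, the lattice format attains this bound within a factor $CS$.

*Proof:* Apply both theorems with $\Lambda=1$. ∎

In particular, adding rounds does not compensate for an arbitrarily small fixed width, as the bound in [1, Theorem 1] would suggest.

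**Corollary 2 (precise steps cannot be rare).** In any format, a successful algorithm with at most $T$ steps makes at least $c\sqrt\chi$ steps of width at least

$$
n_0+\tfrac12\log_2(\chi/T)-C,
$$

on some instance and with probability at least $1/2$.

*Proof:* Let $c_0$ be the constant in (5). Take the largest $n\ge1$ with $T4^{n+1-n_0}/\chi\le c_0/2$, or $n=0$ if there is none. Merge the codebooks of widths at most $n$ into one of width $n+1$, and treat all other requests as full-precision requests. Now $\Lambda=1$. Steps that use only the merged codebook contribute at most $c_0/2$ to (5). Every other step contributes at most $\chi^{-1/2}$. ∎

For $\mu=0$ and $T=O(\sqrt\chi)$, a constant fraction of the steps must use $\frac32n_0-O(1)$ bits per weight. Storing the answer takes only $n_0+O(1)$.

**Corollary 3 (minimum energy).** Let $e$ be positive and nondecreasing, with $e(n+1)\le K e(n)$. Put

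$$
\mathcal E=\min_{n\ge n_0+6}\frac{e(n)}{w(n)}.
$$

Every successful algorithm spends at least $cK^{-15}\Lambda^{-2}\mathcal E$ in total, on some instance and with probability at least $1/2$. A constant schedule spends at most $CS\mathcal E$ per device.

For the cost (1), these bounds become

$$
c\,e(n^*)\sqrt\chi\quad\text{and}\quad CS\,e(n^*)\sqrt\chi,
\qquad n^*=\lceil n_0+\tfrac14\log_2\chi\rceil+6,
$$

with no dependence on $\Lambda$.

*Proof:* If $n>n_0-9$, then

$$
\frac{e(n)}{w(n)}\ge K^{-15}\frac{e(n+15)}{w(n+15)}\ge K^{-15}\mathcal E.
$$

Combine this with (5) for the lower bound. For the upper bound, use the minimizing width in (3).

For (1), inequality (5) forces $c\sqrt\chi$ steps of width above $n_0-9$. Since $n^*\le\frac32n_0+7$, each costs at least $c\,e(n^*)$. The constant schedule $n^*$ gives the upper bound. ∎

## V. CONSTRUCTION OF THE HARD INSTANCE

We start from a smoothed maximum of $k\asymp\chi$ tilted linear functions [15], [16]. Their directions are random and orthonormal, as in [17], [18]. A full-precision step reveals about $\sqrt k$ new directions. We must make a low-precision step reveal fewer.

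Place the directions in a low-dimensional subspace $W$, and make the loss strongly convex on $W^\perp$. Codewords are scarce, so the $W^\perp$-component of a codeword nearly determines its $W$-component. The loss can therefore read from the first component how far the algorithm has advanced along the chain. It then raises the next few linear functions by a small bump, which hides all later ones. Curvature on $W^\perp$ keeps the result convex.

There are two obstacles.

First, an arbitrary format can be locally dense, as floating-point numbers are near zero. We group its codewords into clusters by minimizing a covering cost. This is the device behind Hausdorff content and Cartan's covering lemma. We then control overlaps under a random projection by a potential estimate, in the spirit of the classical projection theorems [19].

Second, bumps of different sizes interfere when they are smoothed together. We give each size its own smoothing variable and its own share of the curvature. Sharing curvature among widths is the source of the factor $\Lambda^2$.

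## VI. CONCLUSION

For smooth convex losses in high dimension, the accuracy constraint in energy-aware FL reduces to an additive condition on bit-widths, up to logarithmic factors. No fixed number format, adaptive schedule or parallel averaging avoids it.

We do not know whether the factor $\Lambda^2$ can be removed, and the lower bound does not capture the factor $S$. The total-energy bounds also differ by a factor $N$, since Algorithm 1 uses every device. The constants and the required dimension are large. Finally, formats that are re-centered during training [20], or dithered with a secret shared seed, are covered only when the center or seed is included in the bit count.

## APPENDIX

### A. NOTATIONS

This subsection and the next prepare the proof of Theorem 2. Rescale so that $L=2$ and $\epsilon=1/4$. Set $k=\lfloor\chi/288\rfloor$. Then

$$
4^{n-n_0}=\frac1{8\rho_n^2},\qquad R\ge6\sqrt k,\qquad \mu\le\frac1{144k}.
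$$

Call a width **coarse** if $\rho_n\ge96$, **fine** if $\rho_n<k^{-1/4}$, and **medium** otherwise. Full precision is fine.

Let $\Lambda'$ be the number of nonempty medium codebooks, or $1$ if there are none. Then $\Lambda'\le8+\frac14\log_2k$ and $\Lambda'\le2\Lambda$. Define

$$
M=\lceil2^{10}DR^2\rceil,\qquad q=2M^2+2,\qquad
\tau=M^{-4},\qquad p=2\lceil M^{13}\ln(2Q)\rceil.
$$

If the constant in (4) is large enough, then

$$
d^pM^{p+q+2}(3M)^q\le e^{d/(4M)}. \tag{6}
$$

**Clusters.** Fix a medium width $n$ and put $\sigma=\rho_n/256$. Then $\sigma<1$ and $M\sigma\ge4DR$. Define

$$
h(r)=r+16\sigma^{1/4}r^{3/4}.
$$

Among all covers of $\mathcal C_n$ by closed balls of radii at least $\sigma$, choose one minimizing $\sum_i h(r_i)^d$. A minimum exists because $\mathcal C_n$ is finite. Call its balls clusters, with centers $y_i$ and radii $r_i$.

Comparison with the cover by balls of radius $\sigma$ gives

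$$
\sum_i h(r_i)^d\le2^{nd}(17\sigma)^d=(17R/256)^d. \tag{7}
$$

Hence $r_i\le R$ and $\|y_i\|\le2DR\le M\sigma$. Minimality also gives, for every ball $\mathcal O$ of radius $s\ge\sigma$,

$$
\sum_{i:\ \text{cluster }i\subset\mathcal O}h(r_i)^d\le h(s)^d, \tag{8}
$$

since otherwise $\mathcal O$ could replace those clusters.

**Families.** Put $g_i=(r_i/\sigma)^{1/4}$. For $G\in\{2,4,8,\ldots\}$, the family $\phi=(n,G)$ consists of the clusters with $G/2\le g_i<G$. Nonempty families have $G\le M$. Assign each codeword to one cluster containing it, and thereby to one family.

The parameters of a family are

$$
\eta=\frac{\sigma G^3}{16},\qquad
\ell=2^{16}\sigma G^5,\qquad
\alpha_\phi=\frac1{2\Lambda'G},\qquad
\Delta=\frac{\sigma^2G^5}{2^{13}\Lambda'},\qquad
m_n=\Big\lceil\frac{2^{66}\Lambda'^2}{\sigma^2}\Big\rceil.
$$

We omit the subscript $\phi$ on $\eta,\ell,\Delta$. Direct substitution gives

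$$
2\eta\le\frac{r_i}{g_i},\qquad r_i\le\frac\ell G,\qquad
\frac{3\alpha_\phi\eta^2}{32}\ge\Delta>2\tau,\qquad
\frac{4\ell}{\sqrt{m_n}}+\frac1{m_n}\le\frac\Delta2. \tag{9}
$$

For $\Delta>2\tau$, use $\sigma\ge1/M$ and $M\ge2^8\Lambda'$, which give $\Delta\ge M^{-3}$.

### B. USEFUL LEMMAS

**Lemma 1.** Fix a family and a subspace $U$ of dimension at most $q$. Put $d_i=\operatorname{dist}(y_i,U)$. Summing over the clusters of this family,

$$
\sum_{i:\ d_i\ge\ell}\Big(\frac{r_i+2\eta}{d_i}\Big)^d
\le M^2(3M)^qe^{-d/(2M)}.
$$

*Proof:* Divide $[\ell,M\sigma]$ into shells $[s,s(1+1/G))$. At most $1+2M\ln M\le M^2$ shells are needed. Take a $\sigma$-net, of size at most $(3M)^q$, of the ball of radius $M\sigma$ in $U$.

Consider a cluster with $d_i$ in the shell starting at $s$. Since $\sigma\le r_i\le s/G$, it lies within distance $s(1+3/G)$ of a net point. Moreover, $16(\sigma/\ell)^{1/4}\le1/G$. By (8), the sum of $h(r_i)^d$ over the shell is at most

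$$
(3M)^q\,[s(1+3/G)(1+1/G)]^d.
$$

By (9),

$$
\frac{r_i+2\eta}{h(r_i)}\le\frac{g_i+1}{g_i+16}\le\frac{1+1/G}{1+16/G}.
$$

For $0\le\xi\le1/2$, we have $(1+\xi)^3(1+3\xi)\le1+16\xi$, by convexity and the two endpoint values. Taking $\xi=1/G$, the shell contributes at most

$$
(3M)^q(1+1/G)^{-d}\le(3M)^qe^{-d/(2M)}.\qquad∎
$$

**Lemma 2.** There are a $p$-dimensional subspace $W$ and a point $o\in W^\perp$ with $\|o\|\le R/2$ for which the following hold. Let $P$ be the orthogonal projection onto $W$, let $P^\perp=I-P$, and put $z(x)=P^\perp x-o$.

1. Each codeword $x$ in a family has a subspace $U_x\ni x$ of dimension at most $q$ with this property: every codeword $x'$ in the same family with $\|z(x')-z(x)\|\le2\eta$ satisfies $\operatorname{dist}(x',U_x)\le2\ell$.
2. Each codeword $x$ in a family satisfies $\|z(x)\|\ge\eta$.
3. Each coarse codeword satisfies $\|z(x)\|\ge12$.

*Proof:* Choose $W$ uniformly at random. We use the following estimate. If $\omega$ is uniform on the unit sphere of $\mathbb R^{d'}$, with $p<d'\le d$, and $V$ is a fixed subspace of dimension at most $p$, then

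$$
\Pr\{\operatorname{dist}(\omega,V)\le\xi\}\le d^p\xi^{d'-p},\qquad 0\le\xi\le1. \tag{10}
$$

Indeed, enlarge $V$ to dimension $p$. The squared distance then has the $\mathrm{Beta}((d'-p)/2,p/2)$ law. Bound the factor $(1-t)^{p/2-1}$ in its density by one and integrate.

Fix a codeword $x$ and its family. For a sequence $i_1,i_2,\ldots$ of clusters in that family, define

$$
U_0=\operatorname{span}(x,Px),\qquad
U_s=U_{s-1}+\operatorname{span}(y_{i_s},Py_{i_s}).
$$

Call the sequence a **chain** if, for every $s$,

$$
\operatorname{dist}(y_{i_s},U_{s-1})\ge\ell
\quad\text{and}\quad
\|P^\perp(y_{i_s}-x)\|\le r_{i_s}+2\eta.
$$

Fix a sequence of length $s<M^2$ and condition on $Px,Py_{i_1},\ldots,Py_{i_s}$. These vectors determine $U=U_s$ and whether the sequence is a chain. The conditional law of $W$ is invariant under orthogonal maps that fix $U$ pointwise.

The space $U$ contains $x$ and is invariant under $P$. Thus, if $y_i^\perp$ is the component of $y_i$ in $U^\perp$,

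$$
\|P^\perp(y_i-x)\|\ge\operatorname{dist}(y_i^\perp,W\cap U^\perp).
$$

For a cluster with $d_i=\|y_i^\perp\|\ge\ell$, put $\xi_i=(r_i+2\eta)/d_i\in[1/M,1]$. By rotational invariance and (10), it extends the chain with conditional probability at most

$$
d^p\xi_i^{d-q-p}\le d^pM^{p+q}\xi_i^d.
$$

Lemma 1 and (6) bound the conditional expected number of extensions by $e^{-d/(4M)}$. By induction, the expected number of chains of length $M^2$ is at most $e^{-dM/4}$.

There are at most $M^{d+1}$ medium codewords, counted with their widths. Since $M^{d+1}e^{-dM/4}<1$, we can fix $W$ so that none has a chain of length $M^2$.

For each $x$, take a maximal chain and let $U_x$ be its last subspace. If $x'$ is as in part 1 and belongs to cluster $i$, then $\|P^\perp(y_i-x)\|\le r_i+2\eta$. Maximality gives $\operatorname{dist}(y_i,U_x)<\ell$. Hence $\operatorname{dist}(x',U_x)\le\ell+r_i\le2\ell$.

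Now choose $o$ uniformly in the ball of radius $R/2$ in $W^\perp$. Part 2 can fail only if $\|P^\perp y_i-o\|\le2r_i$ for some cluster. By (7), at each medium width this has probability at most

$$
\sum_i(4r_i/R)^{d-p}\le M^p(17/64)^d.
$$

There are at most $2(R/96)^d$ coarse codewords. So part 3 fails with probability at most

$$
2(R/96)^d(24/R)^{d-p}\le2M^p4^{-d}.
$$

By (6), these probabilities sum to less than one. ∎

Fix $W$ and $o$. They may be revealed to the algorithm. For coarse and fine queries, and for the output, put $U_x=\operatorname{span}(x)$.

**The loss.** Let $v_1,\ldots,v_k$ be orthonormal in $W$, and put $u_j(x)=\langle v_j,x\rangle$.

For a family of width $n$, divide $\{1,\ldots,k\}$ into consecutive blocks of length $m_n$, ignoring a final incomplete block. A block $I$ is **quiet** for a codeword $x$ if

$$
\Big(\sum_{j\in I}u_j(x)^2\Big)^{1/2}\le4\ell.
$$

Let $J_\phi(x)$ be the last index of the first quiet block, or $k$ if there is none. For $0\le j\le k$ and $\zeta\in W^\perp$, define

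$$
b_{\phi,j}(\zeta)=\max_{x\in\phi:\ J_\phi(x)\ge j}
\tfrac18\big(\eta^2-\|\zeta-z(x)\|^2\big)_+ .
$$

The maximum is over codewords, and an empty maximum is zero. This function is $(\eta/4)$-Lipschitz.

Add one more family $\phi=*$, with

$$
\alpha_*=\tfrac12,\qquad b_{*,0}(\zeta)=\tfrac18\|\zeta\|^2,\qquad b_{*,j}=0\quad(j\ge1).
$$

Then $\sum_\phi\alpha_\phi\le1$. For every family, three properties hold:

- $b_{\phi,j}$ is nonnegative and nonincreasing in $j$.
- $b_{\phi,j}+\|\cdot\|^2/8$ is convex. For the ordinary families, it is a maximum of affine functions and $\|\cdot\|^2/8$.
- $b_{\phi,j}$ depends only on the $v_i$ with $i<j$. Indeed, $J_\phi(x)\ge j$ means that no block ending before $j$ is quiet.

For $\tilde u\in\mathbb R^k$ and $\zeta=(\zeta_\phi)_\phi$, use the convention $\tilde u_0=-3$ and set

$$
H_j=\tilde u_j-\frac jk+\sum_\phi\alpha_\phi b_{\phi,j}(\zeta_\phi),\qquad 0\le j\le k.
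$$

Define

$$
f(x)=\min_{\tilde u,\zeta}\Big\{\max_{0\le j\le k}H_j
+\tfrac12\|u(x)-\tilde u\|^2
+\sum_\phi\frac{\alpha_\phi}4\big(\|z(x)\|^2+\|\zeta_\phi-z(x)\|^2\big)\Big\}. \tag{11}
$$

Every device receives the loss $F=f+\frac\mu2\|\cdot-o\|^2$.

Let $f^{[s]}$ be defined by (11) with the maximum restricted to $j\le s$. The coordinates $\tilde u_j$ with $j>s$ then decouple and contribute zero. Hence $f^{[s]}$ depends only on $v_1,\ldots,v_s$.

**Lemma 3.** This instance satisfies Assumption 1. If $|u_k(x)|\le\tau$, then $F(x)-F^*>\epsilon$.

*Proof:* We have

$$
\tfrac14\big(\|z\|^2+\|\zeta_\phi-z\|^2\big)
=\tfrac18\|\zeta_\phi\|^2+\tfrac12\|z-\zeta_\phi/2\|^2.
$$

The function $\max_jH_j+\sum_\phi\alpha_\phi\|\zeta_\phi\|^2/8$ is convex. View it as a function of $\big(\tilde u,(\sqrt{\alpha_\phi}\,\zeta_\phi/2)_\phi\big)$. Then $f(x)$ is its Moreau envelope evaluated at

$$
\big(u(x),(\sqrt{\alpha_\phi}\,z(x))_\phi\big).
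$$

This affine map of $x$ is $1$-Lipschitz, because $\sum_\phi\alpha_\phi\le1$ and the $v_j$ lie in $W$. Thus $f$ is convex and $1$-smooth, and $F$ is $\mu$-strongly convex and $2$-smooth.

Since $H_0\ge-3$, we have $f\ge-3$. At $x^\circ=o-3\sum_jv_j$, choose $\tilde u=u(x^\circ)$ and $\zeta=0$. All bumps vanish by Lemma 2(2), so $f(x^\circ)=-3$.

It follows that $F$ has a minimizer within distance $3\sqrt k$ of $o$. Its norm is at most $R$, which also gives $\|\nabla F(0)\|\le LR$. Furthermore, $F^*\le-3+9k\mu/2\le-3+1/32$.

Finally, keeping only $H_k\ge\tilde u_k-1$ in (11) gives $F(x)\ge u_k(x)-3/2$. ∎

Define the nondecreasing progress bound

$$
\pi(n)=
\begin{cases}
0,&n\text{ coarse},\\
\min\{2m_n,\,3\lceil\sqrt k\rceil\},&n\text{ medium},\\
3\lceil\sqrt k\rceil,&n\text{ fine}.
\end{cases}
$$

**Lemma 4.** Let $x\in\mathcal C_n$ and $0\le s\le k$. Suppose that

$$
|\langle v_j,y\rangle|\le\tau
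\qquad\text{for all }j>s\text{ and all }y\in U_x\cap\mathcal B. \tag{12}
$$

Then $f$ and $f^{[s']}$ have the same value and gradient at $x$ whenever $\min\{k,s+\pi(n)\}\le s'\le k$.

*Proof:* Let $(\tilde u,\zeta)$ minimize (11). We show that for each $j>s+\pi(n)$ there is an $i<j$ with $H_i>H_j$.

This suffices. The omitted terms are then strictly inactive, so the same point is a local, and hence global, minimizer of the truncated convex problem. The two Moreau envelopes have the same proximal point, and therefore the same value and gradient.

Optimality in $\tilde u$ gives $\tilde u=u(x)-\nu$, with $\nu\ge0$ and $\sum_i\nu_i\le1$. In particular, $\tilde u_j\le\tau$ for $j>s$. Recall also that every $b_{\phi,j}$ is nonincreasing in $j$.

*Any width, with $j>s+3\lceil\sqrt k\rceil$.* Some $i\in(s,s+\lceil\sqrt k\rceil]$ has $\nu_i\le k^{-1/2}$. Therefore

$$
H_i-H_j\ge-2\tau-k^{-1/2}+(j-i)/k\ge k^{-1/2}-2\tau>0.
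$$

*Coarse width, with $j>s$.* Move $\zeta_*$ towards $z(x)$. The last term of (11) decreases at rate $\alpha_*\|\zeta_*-z(x)\|/2$. The maximum increases at rate at most $\alpha_*\|\zeta_*\|/4$.

Optimality thus gives $\|\zeta_*-z(x)\|\le\|\zeta_*\|/2$. By Lemma 2(3), $\|\zeta_*\|\ge8$, so $\alpha_*b_{*,0}(\zeta_*)\ge4$. Hence $H_0-H_j\ge-3+4-\tau>0$.

*Medium width, with $j>s+2m_n$.* Let $\phi$ be the family of $x$. Its bumps are $(\eta/4)$-Lipschitz, so the same variation gives

$$
\|\zeta_\phi-z(x)\|\le\eta/2. \tag{13}
$$

Consider any codeword $x'$ in this family whose bump is positive at $\zeta_\phi$. Then $\|z(x')-z(x)\|\le2\eta$. By Lemma 2(1), $x'$ lies within $2\ell$ of its projection onto $U_x$, which belongs to $\mathcal B$.

The interval $(s,s+2m_n]$ contains a complete block. By (12), the norm of $u(x')$ on that block is at most $\sqrt k\,\tau+2\ell\le4\ell$. The block is therefore quiet, and

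$$
J_\phi(x')\le s+2m_n<j.
$$

Consequently, $b_{\phi,j}(\zeta_\phi)=0$.

By (13), this argument also applies to $x'=x$. So $x$ has a first quiet block $I$, which ends before $j$. For every $i\in I$, the bump of $x$ itself gives

$$
\alpha_\phi b_{\phi,i}(\zeta_\phi)\ge3\alpha_\phi\eta^2/32\ge\Delta.
$$

Moreover, by quietness and (9),

$$
\frac1{m_n}\sum_{i\in I}\big(|u_i(x)|+\nu_i\big)
\le\frac{4\ell}{\sqrt{m_n}}+\frac1{m_n}\le\frac\Delta2.
$$

Thus some $i\in I$ has $\tilde u_i\ge-\Delta/2$. For this index, $H_i-H_j\ge\Delta/2-\tau>0$. ∎

### C. PROOFS

#### 1) PROOF OF THEOREM 1

We return to the original units. Comparing volumes shows that $\delta\mathbb Z^d$ has at most

$$
\Big[\sqrt{2\pi e}\Big(\frac r{\delta\sqrt d}+\frac12\Big)\Big]^d
$$

points of norm at most $r$. This gives $|\mathcal C_n|\le2^{nd}$ for $n\ge3$. Each uploaded vector has norm at most $3LR+L\rho_n$, so there are at most $2^{(n+4)d}$ possible messages.

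Consider one step. Write $\rho=\rho_n$, mark updated values by $+$, and let $x^*$ be a minimizer of norm at most $R$. We have $a\ge1$ and $a^2\le A^+$. Put

$$
g=\nabla F(\hat x),\qquad
l(\cdot)=F(\hat x)+\langle g,\cdot-\hat x\rangle,\qquad
x'=(1-1/a)y+z^+/a.
$$

Then $l\le F$ and $y^+=(1-a^2/A^+)y+(a^2/A^+)x'$. Smoothness gives

$$
F(x')\le l(x')+L\|z^+-z\|^2/a^2+64L\rho^2.
$$

By convexity,

$$
A^+F(y^+)\le AF(y)+a\,l(z^+)+L\|z^+-z\|^2+64La^2\rho^2.
$$

Next, $l(z^+)\le F^*+\langle g,z^+-x^*\rangle$, and the projection step satisfies

$$
a\langle\hat g,z^+-x^*\rangle
\le2L\big(\|z-x^*\|^2-\|z^+-x^*\|^2-\|z^+-z\|^2\big).
$$

The error $\xi=g-\hat g$ has conditional mean zero and conditional second moment at most $L^2\rho^2/4$. Also,

$$
a\langle\xi,z^+-z\rangle\le\frac{a^2\|\xi\|^2}{4L}+L\|z^+-z\|^2.
$$

Adding these inequalities shows that the expectation of

$$
A\big(F(y)-F^*\big)+2L\|z-x^*\|^2
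$$

increases by at most $65La^2\rho^2\le a\epsilon/63$. A run started at $z_0$ therefore ends with

$$
\mathbb E F(y)-F^*\le\frac{L\,\mathbb E\|z_0-x^*\|^2}{4\chi}+\frac\epsilon{63}.
$$

If $\mu R^2\le\epsilon$, this is at most $\epsilon/3$ after one run. Otherwise $\chi=L/\mu$. The first run leaves an expected gap of at most $\mu R^2/4+\epsilon/63$. By strong convexity, each later run halves the gap and adds at most $\epsilon/63$. After $S$ runs, the expected gap is at most $\epsilon/4+2\epsilon/63<\epsilon/3$. Markov's inequality gives success.

It remains to check that $S$ runs finish. Within a run, $A^+\le9\chi$. If $a=\bar a$, then $\sqrt A$ increases by at least $\bar a/(6\sqrt\chi)$. Otherwise it increases by at least $\sqrt2-1$, which is larger.

A run thus ends by the time its values of $\bar a$ sum to $18\chi$, so it consumes at most $19\chi$ of this sum. Since $\bar a\ge2^{-12}\chi w(n_t)$, condition (3) suffices with $C=19\cdot2^{12}$. ∎

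#### 2) PROOF OF THEOREM 2

Choose $v_1,\ldots,v_k$ as a uniformly random orthonormal frame in $W$. Consider an auxiliary run of the algorithm, stopped after $Q$ evaluations. Put $s_0=0$. Once the algorithm has chosen the requests of step $t$, set

$$
s_t=\min\{k,\,s_{t-1}+\pi(n_t)\},
$$

and answer using $f^{[s_t]}+\frac\mu2\|\cdot-o\|^2$.

This run reveals the frame sequentially. The requests of step $t$ are determined by the algorithm's randomness and $v_1,\ldots,v_{s_{t-1}}$. Conditionally on these, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $p-k$.

For each unit vector $y$ in an orthonormal basis of $U_x$, the standard spherical tail bound gives

$$
\Pr\Big\{|\langle v_j,y\rangle|>\frac\tau{M\sqrt q}\Big\}
\le2\exp\Big(-\frac{(p-k)\tau^2}{2M^2q}\Big).
$$

Take a union bound over at most $Q+1$ points, including the output, over $k$ indices and over $q$ basis vectors. Since $DR\le M$, our choice of $p$ gives an event $\mathcal G$ of probability at least $9/10$ on which:

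- every request in step $t$ satisfies (12) with $s=s_{t-1}$;
- the output satisfies (12) with $s=s_T$, where $T$ is the last step.

On $\mathcal G$, Lemma 4 and induction show that the auxiliary run coincides with the true run on $F$. If $s_T<k$, then $|u_k(\bar x)|\le\tau$, and the algorithm fails by Lemma 3.

The algorithm succeeds with probability at least $2/3$ for every frame. Hence, with probability at least $2/3-1/10>1/2$, its true run satisfies

$$
\sum_t\pi(n_t)\ge k.
$$

By averaging, this holds with probability at least $1/2$ for some fixed frame.

Finally, widths $n\le n_0-9$ are coarse, so they have $\pi(n)=0$. Medium widths have $m_n\le C\Lambda^24^{n-n_0}$, and fine widths have $4^{n-n_0}>\sqrt k/8$. Since $k\ge\chi/576$, every width satisfies

$$
\frac{\pi(n)}k\le C\,\frac{\min\{\Lambda^24^{n-n_0},\sqrt\chi\}}{\chi}.
$$

This proves (5). ∎

## REFERENCES

[1] O. Marnissi, H. El Hammouti, and E. Bergou, "Adaptive sparsification and quantization for enhanced energy efficiency in federated learning," *IEEE Open J. Commun. Soc.*, 2024, doi: 10.1109/OJCOMS.2024.3425531.

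[2] M. Kim, W. Saad, M. Mozaffari, and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," *IEEE Trans. Wireless Commun.*, 2024.

[3] Y. Fu et al., "CPT: Efficient deep neural network training via cyclic precision," in *Proc. ICLR*, 2021.

[4] A. Volkova, M. Ansaripour, E. Schultheis, C. H. Lampert, and D. Alistarh, "Q-PACE: Dynamic precision allocation for quantization-aware training," 2026, *arXiv:2610.09183*.

[5] Z. Li and C. De Sa, "Dimension-free bounds for low-precision training," in *Proc. NeurIPS*, 2019.

[6] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," 2026, *arXiv:2610.41074*.

[7] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[8] O. Devolder, F. Glineur, and Y. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE Discussion Paper 2013/17, 2013.

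[9] P. Dvurechensky and A. Gasnikov, "Stochastic intermediate gradient method for convex problems with stochastic inexact oracle," *J. Optim. Theory Appl.*, vol. 171, 2016.

[10] G. Van Dessel and F. Glineur, "Optimal inexactness schedules for tunable oracle based methods," 2023, *arXiv:2309.07787*.

[11] A. Paing and A. Jacot, "Convex optimization is free when accuracy is expensive," 2026, *arXiv:2609.35418*.

[12] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," 2020, *arXiv:2001.09032*.

[13] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," 2025, *arXiv:2511.02082*.

[14] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," 2026, *arXiv:2606.00703*.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

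[16] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[18] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[19] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[20] C. De Sa et al., "High-accuracy low-precision training," 2018, *arXiv:1803.03383*.
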